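# Sharp Rates for Early Stopping with Strictly Positive Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Lei (2022) proved fast rates for the projected last iterate of kernel gradient descent and left open the case of margin losses that never vanish. We determine how far their rates extend for Lipschitz, smooth losses satisfying a curvature condition, with a low-noise condition added when the curvature fails near the origin. Under polynomial decay of the approximation error and the eigenvalues, their rate persists in expectation for all decay exponents, up to a subpolynomial factor, if and only if the loss decays faster than every power. For losses with regular polynomial tails we find two worst-case rates for the expected excess generalization error, each up to logarithms. The first is the minimax rate, which has three regimes. The second is the best rate of any kernel expansion over the sample followed by a scalar transformation. A constant projection level is minimax optimal only when the unprojected iterate already is. A level that varies with the test point makes early stopping minimax optimal in all three regimes.

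**Keywords:** early stopping, reproducing kernel Hilbert spaces, projection operator, minimax lower bounds, loss tails

## 1. Introduction

Stopping gradient descent before convergence is a classical substitute for an explicit penalty. In a reproducing kernel Hilbert space (RKHS), its statistical effect has been analyzed for least squares (Yao et al., 2007; Raskutti et al., 2014), for locally strongly convex losses (Wei et al., 2019) and for general convex losses (Lin et al., 2016). Hu and Lei (2022) sharpened the general rates by projecting the last iterate onto an interval $[-B,B]$, a device familiar from Tikhonov regularization (Wu et al., 2007; Steinwart and Christmann, 2008). More recently, Schölpple et al. (2026) obtained rates for a wider family of algorithms, with refinements under a variance bound.

The analysis of Hu and Lei requires that projection never increase the loss. This fails for a margin loss $V(yf(x))$ with $V$ positive and decreasing, and their paper ends by leaving this case open. Such losses include the logistic loss, distance weighted discrimination (Marron et al., 2007; Wang and Zou, 2018) and large-margin unified machines (Liu et al., 2011). Their target functions may be unbounded.

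Several upper bounds are available. For the logistic loss, see Xiang (2011) and Zhang et al. (2024). For large-margin unified machines, see Fan and Xiang (2020). The closest lower bounds that we know are those of Schliserman and Koren (2023). They describe the risk of gradient descent in terms of the tail of the loss, for data separable with a margin and without a capacity condition. To our knowledge, the minimax rates with noise, approximation error and capacity were not known for polynomial tails.

This paper has three contributions. First, within the class of losses in Assumption 1, the rate of Hu and Lei extends to all approximation and capacity exponents exactly when $V$ decays superpolynomially. The positive half follows the known idea of a slowly growing projection level. The negative half applies to every stopping time, step size and projection level, even if these are chosen with knowledge of the distribution.

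Second, for regular tails $V(t)\asymp t^{-a}$ we determine the minimax exponent and the exponent attainable with a constant projection level. In part of the parameter range, no estimator at all attains the rate of Hu and Lei.

Third, we close the gap between these two exponents without changing the iteration. It suffices to lower the projection level at test points of high leverage.

Section 2 states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses their scope, and the appendix contains the auxiliary estimates.

## 2. Learning Algorithms and Main Results

Let $\mathcal X$ be a separable metric space and $\rho$ a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$ with marginal $\rho_{\mathcal X}$. Let $K$ be a continuous positive semi-definite kernel with $K(x,x)\le1$. Its RKHS is $\mathcal H_K$, and $K_x=K(x,\cdot)$. For an i.i.d. sample $\mathbf D=\{(x_i,y_i)\}_{i=1}^m$ with $m\ge2$, put
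$$\mathcal E(f)=\int V(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf D}(f)=\frac1m\sum_{i=1}^mV(y_if(x_i)).$$

**Assumption 1** *The function $V:\mathbb R\to(0,\infty)$ is convex and tends to $0$ at $+\infty$. Both $V$ and $V'$ are $L$-Lipschitz. For some $t_0\in\mathbb R$ and $c_1>0$,*
$$V''(t)\ge c_1\frac{|V'(t)|}{1+|t|}\qquad\text{for almost every }t>t_0. \tag{2.1}$$

In particular $V'<0$ everywhere. The target $f_\rho:\mathcal X\to[-\infty,\infty]$ minimizes the conditional risk. It satisfies
$$\rho(-1|x)=\pi(f_\rho(x)),\qquad \pi(t):=\frac{|V'(t)|}{|V'(t)|+|V'(-t)|}. \tag{2.2}$$
The function $\pi$ is non-increasing. Where the label is deterministic, $f_\rho$ is infinite and $V(yf_\rho(x))=0$ almost surely.

**Assumption 2** *For a fixed $t_1\ge0$ with $t_1>t_0$, we have $|f_\rho|\ge t_1$ almost surely.*

If $t_0<0$, we take $t_1=0$ and the assumption is void. This is the case for the logistic loss. We write $u_0=\max\{1,t_1\}$.

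**Assumption 3** *For some $\beta\in(0,1)$ and all $\lambda>0$,*
$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_\rho)+\lambda\|f\|_K^2\}\le c_\beta\lambda^\beta.$$

**Assumption 4** *For some $p\in(0,1)$, the eigenvalues of $\Sigma=\int K_x\otimes K_x\,d\rho_{\mathcal X}$ satisfy $\mu_i\le c_pi^{-1/p}$.*

Assumption 3 is the approximation condition of Hu and Lei. Assumption 4 is equivalent, up to constants, to their covering number condition with $\zeta=2p$. If $V(t)=O(1/t)$, their variance-expectation bound also holds automatically, with the best exponent $\tau=1$. The last two facts are proved in Lemma 7.

**Definition 1** *Let $\eta_t=\eta t^{-\theta}$ with $0\le\theta<1$ and $0<\eta\le1/L$. Starting from $f_1=0$, set*
$$f_{t+1}=f_t-\frac{\eta_t}m\sum_{i=1}^my_iV'(y_if_t(x_i))K_{x_i}.$$
*For $\lambda\in(0,1]$, the stopping time is $T(\lambda)=1+\lceil\lambda^{-1/(1-\theta)}\rceil$. The projection at level $B$ is $\Pi_Bt=\max\{-B,\min\{t,B\}\}$.*

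For smooth Lipschitz losses that projection does not increase, and with $\tau=1$, Theorem 1 of Hu and Lei (2022) gives the rate $m^{-\beta\gamma_{\rm HL}}$ up to an iterated logarithm, where
$$\gamma_{\rm HL}=\min\Big\{\frac1{\beta+p},\frac2{1+\beta}\Big\}.$$
Their bound depends logarithmically on the confidence parameter, so it implies the same rate in expectation. This is our benchmark.

Our upper bounds hold for every kernel and distribution satisfying Assumptions 2–4. For the lower bounds we fix the linear kernel on the unit ball of $\ell^2$. We denote by $\mathcal P$ the class of distributions satisfying Assumptions 2–4 for this kernel. Here $c_\beta$ and $c_p$ are fixed, and larger than thresholds depending only on $V,t_1,\beta,p$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $V$, $\eta$, $\theta$ and the parameters in the assumptions.

**Definition 2** *A transformed kernel expansion is a function $G\circ f$, where $f\in\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$ and $G:\mathbb R\to\mathbb R$ is measurable.*

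This covers every iterate, every average of iterates and every Tikhonov solution, followed by any offset, projection or recalibration.

### 2.1 Main results for general tails

Put
$$b=\frac2{1-\beta},\qquad\gamma_1=\frac{2-p}{1+\beta}.$$
Since $(2-p)(\beta+p)-(1+\beta)=(1-p)(\beta+p-1)$, we have
$$\beta+p<1\iff\gamma_1<\frac1{\beta+p}\iff\gamma_1>1. \tag{2.3}$$
In this range $\gamma_1<\gamma_{\rm HL}$.

**Theorem 1 (General tails)** *Let $V$ satisfy Assumption 1.*

*(i) Under Assumptions 2–4, for all $\lambda\in(0,1]$ and $B\ge u_0$,*
$$\mathbb E\,\mathcal E(\Pi_Bf_{T(\lambda)})-\mathcal E(f_\rho)\lesssim V(B)+\lambda^\beta+\frac{B\lambda^{-p}}m.$$

*(ii) Suppose that $\beta+p<1$ and $\limsup_{t\to\infty}t^{b-2}V(t)=\infty$. For infinitely many $m$ there is $\rho\in\mathcal P$ such that, with probability at least $1/2$, every transformed kernel expansion $\tilde f$ satisfies*
$$\mathcal E(\tilde f)-\mathcal E(f_\rho)\gtrsim m^{-\beta\gamma_1}.$$

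**Corollary 1** *Under Assumption 1, the following are equivalent.*

*(a) $V(t)=O(t^{-a})$ as $t\to\infty$, for every $a>0$.*

*(b) For all $\beta,p\in(0,1)$, there are stopping times and projection levels for which the projected last iterate has expected excess error at most $m^{-\beta\gamma_{\rm HL}+o(1)}$, uniformly on $\mathcal P$.*

**Proof** Under (a), the level $B=\max\{u_0,V^{-1}(1/m)\}$ is $m^{o(1)}$. Apply part (i) with $\lambda=m^{-1/(\beta+p)}$. If (a) fails, part (ii) applies with $\beta$ close to $1$ and $p<1-\beta$. ∎

**Example 1** *For the logistic loss, Theorem 1(i) with $B\asymp\log m$ and $V(B)\le1/m$ gives the rate $(\log m/m)^{\beta/(\beta+p)}$ under Assumptions 3 and 4.*

### 2.2 Exact exponents for polynomial tails

We say that $V$ has *tail exponent* $a>0$ if it satisfies Assumption 1 and
$$|V'(t)|\gtrsim(1+t)^{-1-a}\quad(t\ge0),\qquad V''(t)\lesssim(1+|t|)^{-2-a}\quad(\text{a.e. }t\in\mathbb R). \tag{2.4}$$
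Then $|V'(t)|\asymp(1+t)^{-1-a}$ and $V(t)\asymp(1+t)^{-a}$ for $t\ge0$. Here are some examples.

- The loss $\sqrt{1+t^2}-t$ has $a=1$. More generally, $\int_t^\infty(s-t)(1+s^2)^{-1-a/2}ds$ has tail exponent $a$. Assumption 2 is void for these losses.
- The generalized distance weighted discrimination loss equals $1-t$ up to $t_0=a/(a+1)$, and $a^a(a+1)^{-a-1}t^{-a}$ afterwards. Here Assumption 2 is Massart's condition that $\rho(1|x)$ stay away from $1/2$.

Define
$$\nu=\begin{cases}0,& p(2+a)\ge1&\text{(regime I)},\\[2pt] \beta/a,& p(2+a)<1,\ \beta\le\frac a{2+a}&\text{(regime II)},\\[2pt] \dfrac{1-p}{b-p(2+a)},& p(2+a)<1,\ \beta>\frac a{2+a}&\text{(regime III)},\end{cases}$$
and
$$\frac1{\gamma_*}=\beta+p+\nu\big(1-p(2+a)\big),\qquad\frac1{\gamma_2}=\beta+p+\frac{(1-p)\beta}a,\qquad\gamma_c=\min\{\gamma_*,\max\{\gamma_1,\gamma_2\}\}.$$
The condition $\beta\le a/(2+a)$ is equivalent to $b\le2+a$. Hence $\nu=\beta/a\le1/(2+a)\le1/b$ in regime II, and $\nu<1/b<1/(2+a)<\beta/a$ in regime III. In every regime,
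$$\nu\le\min\{\beta/a,\ 1/b,\ 1/(2+a)\}. \tag{2.5}$$

**Theorem 2 (All estimators)** *If $V$ has tail exponent $a$, then every estimator $\tilde f$, even one that knows $\rho_{\mathcal X}$, satisfies*
$$\sup_{\rho\in\mathcal P}\{\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f_\rho)\}\gtrsim m^{-\beta\gamma_*}.$$

**Remark 1** The inequality $\gamma_*<\gamma_{\rm HL}$ holds exactly in regime III. There $1/\gamma_*>\beta+p$, and also
$$1/\gamma_*=\beta+1-\nu(b-1)>\beta+1/b=(1+\beta)/2.$$
In regime II, $1/\gamma_*$ is affine in $\beta$ and is at most $(1+\beta)/2$ at both endpoints. In regime I, $\gamma_*=1/(\beta+p)$.

For $a\ge1$, the class $\mathcal P$ satisfies all four numbered assumptions of Hu and Lei, with $q=0$ and $\tau=1$. Their admissibility condition therefore cannot be removed, whatever algorithm is used.

**Theorem 3 (Constant projection level)** *Let $V$ have tail exponent $a$.*

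*(i) Under Assumptions 2–4, with $\lambda=m^{-\gamma_c}$ and $B=\lambda^{-\beta/a}$,*
$$\mathbb E\,\mathcal E(\Pi_Bf_{T(\lambda)})-\mathcal E(f_\rho)\lesssim m^{-\beta\gamma_c}\log^4m.$$

*(ii) Under the same assumptions, with $\lambda=m^{-\min\{\gamma_*,\gamma_1\}}$, the unprojected iterate $f_{T(\lambda)}$ has expected excess error $\lesssim\lambda^\beta\log^4m$.*

*(iii) Every estimator $\tilde f$ whose output is a transformed kernel expansion satisfies*
$$\sup_{\rho\in\mathcal P}\{\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f_\rho)\}\gtrsim m^{-\beta\gamma_c}.$$

**Remark 2** By (2.5), we always have $\gamma_2<\gamma_*$. Thus $\gamma_c=\gamma_*$ if and only if $\gamma_1\ge\gamma_*$, and then part (ii) gives the same exponent without projection. In regime I, a constant level loses a power of $m$ exactly when $\beta+p<1$, however large $a$ is.

### 2.3 Data-dependent projection level

We now let the level depend on the test point. We use $m$ further inputs $x'_1,\dots,x'_m$ drawn from $\rho_{\mathcal X}$ independently of $\mathbf D$. They can be obtained by splitting the sample, which changes only the constants.

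**Definition 3** *Let $\mathbf K=(K(x_i',x_j'))_{i,j}$ and $\mathbf k(x)=(K(x_i',x))_i$. For $v\in\{1,2,4,\dots\}$, put*
$$k_v(x)=K(x,x)-\mathbf k(x)^\top\big(\mathbf K+\lambda mv^{2+a}I\big)^{-1}\mathbf k(x).$$
*Let $B(x)$ be the smallest such $v$ for which $k_v(x)>\lambda mv$ or $v\ge\lambda^{-\beta/a}$. The locally projected iterate is*
$$f^{\rm loc}(x)=\Pi_{B(x)}f_{T(\lambda)}(x).$$

**Theorem 4 (Local projection)** *Let $V$ have tail exponent $a$, let Assumptions 2–4 hold, and take $\lambda=m^{-\gamma_*}$. Then*
$$\mathbb E\,\mathcal E(f^{\rm loc})-\mathcal E(f_\rho)\lesssim m^{-\beta\gamma_*}\log^4m.$$

By Theorems 2 and 4, the minimax exponent on $\mathcal P$ is $\beta\gamma_*$. Moderating predictions at points of high leverage is an idea found in Forster and Warmuth (2002) and Mourtada and Gaïffas (2022). Here the leverage is tested separately at each scale $v$, with a ridge parameter matched to the curvature $V''(v)\asymp v^{-2-a}$.

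**Example 2** *For $V(t)=\sqrt{1+t^2}-t$, the exponents of $1/m$ are as follows.*

| $(\beta,\zeta)$ | Benchmark $\beta\gamma_{\rm HL}$ | Minimax $\beta\gamma_*$ | Constant level $\beta\gamma_c$ |
|---|---|---|---|
| $(1/4,\,1)$ | $1/3$ | $1/3$ | $3/10$ |
| $(1/2,\,1/2)$ | $2/3$ | $13/21$ | $7/12$ |

**Remark 3** The upper bounds use only inequality (3.1) below and the deterministic bound $\|f\|_K\lesssim1/\lambda$. The minimizer of $\mathcal E_{\mathbf D}(f)+\lambda\|f\|_K^2$ has both properties. All the results therefore apply to Tikhonov regularization as well.

## 3. Error Decomposition and Technical Estimates

Throughout this section, Assumptions 1–4 hold and $f=f_{T(\lambda)}$. We write $P$ and $P_m$ for integration over $z=(x,y)$ with respect to $\rho$ and the empirical measure. For a function $h(z,t)$, we set $h_f(z)=h(z,f(x))$. Primes denote derivatives in $t$.

The empirical risk is convex and has an $L$-Lipschitz gradient. The standard descent inequality gives, for every $g\in\mathcal H_K$,
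$$2\eta_t[\mathcal E_{\mathbf D}(f_{t+1})-\mathcal E_{\mathbf D}(g)]\le\|f_t-g\|_K^2-\|f_{t+1}-g\|_K^2.$$
Taking $g=f_t$ shows that the empirical risk is non-increasing. Put $\lambda'=(\sum_{t<T(\lambda)}\eta_t)^{-1}\asymp\lambda$. Summing over $t$ and using $\|f\|_K^2\le2\|f-g\|_K^2+2\|g\|_K^2$ yields
$$\mathcal E_{\mathbf D}(f)+\tfrac14\lambda'\|f\|_K^2\le\mathcal E_{\mathbf D}(g)+\lambda'\|g\|_K^2.$$
Let $g$ attain $\mathcal D(\lambda')$ and take expectations. For a constant $c_0>0$,
$$\mathbb E\,\mathcal E_{\mathbf D}(f)-\mathcal E(f_\rho)+c_0\lambda\,\mathbb E\|f\|_K^2\le C\lambda^\beta. \tag{3.1}$$
Also $\|f\|_K\le L/\lambda'$, which ensures that the expectations below are finite.

### 3.1 Curvature of the conditional risk

Let $R(t,u)=V(t)-V(u)-V'(u)(t-u)\ge0$. By (2.2), the conditional excess risk of the prediction $t$, at a point where $f_\rho=u$ is finite, equals
$$\Psi_u(t)=(1-\pi(u))R(t,u)+\pi(u)R(-t,-u).$$
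Note that $\Psi_{-u}(t)=\Psi_u(-t)$.

**Lemma 1** *For $t_1\le u<\infty$ and $t\in\mathbb R$,*
$$2\Psi_u(t)\ge R(t,u)\gtrsim|V'(u)|\min\Big\{\frac{(t-u)^2}{1+u},\,|t-u|\Big\}. \tag{3.2}$$
*Moreover, if $B\ge u_0$, $|t|\le B$ and $u=\Pi_Bf_\rho(x)$, then*
$$\mathbb E[(V(yt)-V(yu))^2\,|\,x]\lesssim B\,\mathbb E[V(yt)-V(yu)\,|\,x]. \tag{3.3}$$

**Proof** The first inequality holds because $\pi(u)\le1/2$. Put $c=\min\{1,(t_1-t_0)/(1+t_1)\}$. On the interval $|s-u|\le c(1+u)$ we have $s\ge t_0$ and $1+|s|\le2(1+u)$. By (2.1), $\log|V'|$ decreases there at rate at least $c_1/(2+2u)$. Hence
$$|V'(s)-V'(u)|\gtrsim|V'(u)|\min\{1,|s-u|/(1+u)\}$$
on this interval, and for all $s$ by monotonicity of $V'$. Integration proves (3.2).

For (3.3), assume by symmetry that $f_\rho(x)\ge0$. Write
$$V(yt)-V(yu)=yV'(yu)(t-u)+R(yt,yu).$$
The first term has nonnegative conditional mean, since $u$ minimizes the conditional risk on $[-B,B]$. It therefore suffices to bound the second moment of each term by $CB\,\mathbb E[R(yt,yu)|x]$.

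For the second term, use $R(yt,yu)\le2LB$. For the first, $\rho(-1|x)\le\pi(u)\lesssim|V'(u)|$, so its second moment is $\lesssim|V'(u)|(t-u)^2$. By (3.2) this is $\lesssim BR(t,u)$, and the label $y=1$ has probability at least $1/2$. ∎

### 3.2 Estimates for the sample error

For a positive trace class operator $S$ on $\mathcal H_K$, set
$$\Lambda(S)=\log\det(I+S),\qquad k_S(x)=\langle K_x,(I+S)^{-1}K_x\rangle_K.$$
We will use the following facts, in which $\mu>0$ and $S'$ is deterministic:
$$\operatorname{tr}\big(S(I+S)^{-1}\big)\le\Lambda(S)\le\operatorname{tr}S,\qquad\mathbb E\Lambda(S)\le\Lambda(S')\ \text{ if }\ \mathbb ES\preceq S',\qquad\Lambda(\Sigma/\mu)\lesssim\mu^{-p}. \tag{3.4}$$
The first holds eigenvalue by eigenvalue. For the second, write $\Lambda(S)\le\sum_i\log(1+\langle e_i,Se_i\rangle_K)$ in an eigenbasis of $S'$ and apply Jensen's inequality. The third follows from $\Lambda(\Sigma/\mu)\le\int_0^\infty\log(1+c_ps^{-1/p}/\mu)\,ds$.

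The next two lemmas are PAC-Bayesian estimates with Gaussian perturbations, in the manner of Langford and Shawe-Taylor (2002), McAllester (2003) and Catoni (2007). The log-determinant plays the same role as in Seeger et al. (2008). Both lemmas are proved in the appendix. All functions in them are measurable, and only $f$ depends on $\mathbf D$.

**Lemma 2** *Let $|h|\le1$, $0<\alpha\le1$ and $\sigma>0$. Write $\overline h(z)$ for the mean of $h(z,\cdot)$ under $N(f(x),\sigma^2k_S(x))$. Then*
$$\mathbb E(P-P_m)\overline h\le\alpha\,\mathbb EP\overline{h^2}+\frac{\sigma^{-2}\mathbb E\|f\|_K^2+\Lambda(S)}{2\alpha m}.$$

**Lemma 3** *Suppose that $h(z,\cdot)$ has a Lipschitz derivative and that, for a bounded function $w(z)$,*
$$|h|\le M,\qquad(h')^2\le w,\qquad M|h''|\le w.$$
*Put $\Sigma_w=P[w\,K_x\otimes K_x]$. For $0<\alpha\le1$ and $\mu>0$,*
$$\mathbb E(P-P_m)h_f\le\frac\alpha M\mathbb EPh_f^2+\frac\mu2\mathbb E\|f\|_K^2+\frac{4M}{\alpha m}\Lambda\Big(\frac{\Sigma_w}{\mu M}\Big).$$

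Fix an odd $C^2$ function $\psi$ with $0\le\psi'\le1$ that equals the identity on $[-1,1]$ and is constant on $[2,\infty)$. Put $\psi_B(t)=B\psi(t/B)$, so that $|\psi_B|\le2B$.

**Proof of Theorem 1(i).** Replacing a prediction $t$ by $\Pi_Bt$ or by $\psi_B(t)$ raises the loss by at most $V(B)$. Let
$$h(z,t)=V(y\psi_B(t))-V(y\Pi_{2B}f_\rho(x)).$$
Since $\Pi_B\psi_B=\Pi_B$, we have $\mathcal E(\Pi_Bf)-\mathcal E(f_\rho)\le Ph_f+2V(B)$. By (3.1),
$$\mathbb EP_mh_f+c_0\lambda\mathbb E\|f\|_K^2\le V(B)+C\lambda^\beta.$$
Apply Lemma 3 with $M=4LB$, $w=CB$ and $\mu=c_0\lambda$. By (3.3) at level $2B$, a sufficiently small constant $\alpha$ gives $\alpha Ph_f^2/M\le Ph_f/2$. By (3.4), the last term in Lemma 3 is $\lesssim B\lambda^{-p}/m$. Combining these bounds proves the claim. ∎

### 3.3 Error decomposition for polynomial tails

For the rest of Section 3, $V$ has tail exponent $a$, and $\lambda=m^{-\gamma}$ with $0<\gamma\le\gamma_*$. Put
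$$\bar B=\lambda^{-\beta/a},\qquad U=\lambda^{-\nu}.$$
The definition of $\gamma_*$ gives
$$U(\lambda U^{2+a})^{-p}\le m\lambda^\beta,\quad\text{with equality if }\gamma=\gamma_*. \tag{3.5}$$
Consequently,
$$v(\lambda v^{2+a})^{-p}\le m\lambda^\beta\quad\text{for all }v\ge1\text{ in regime I, and for }1\le v\le U\text{ otherwise}. \tag{3.6}$$
In regime II, $U=\bar B$. In regime III,
$$(\lambda U^{2+a})^{1-p}=U^{2+a-b},\quad\text{that is,}\quad U(\lambda U^{2+a})^{-p}=\lambda^{-1}U^{1-b}. \tag{3.7}$$

Let $v(x)\in\{1,2,4,\dots\}$ be determined by $v(x)\le1+|f_\rho(x)|<2v(x)$. By (2.4), we can fix $A\ge2$ such that $V(t)\le\frac A4(1+|t|)|V'(t)|$ for all $t$. Define
$$\xi(z)=yV'(yf_\rho(x)),\qquad s(z,t)=\xi(z)\,\psi_{Av(x)}(t-f_\rho(x)).$$
Where $f_\rho$ is infinite, put $v(x)=\infty$ and $s=0$. We decompose the excess loss as
$$V(yt)-V(yf_\rho(x))=s(z,t)+r(z,t). \tag{3.8}$$
By (2.2), $\mathbb E[\xi|x]=0$ and $\mathbb E[|\xi|\,|\,x]\lesssim v(x)^{-1-a}$. Thus $s$ is a centered noise term, truncated at the scale of the target. The key point is that the remainder $r$ stays nonnegative despite the truncation.

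**Lemma 4** *For almost every $z$, all $t$ and all $B\ge1$:*

*(i) $r\ge0$, $|r'|\le L$ and $|r''|\lesssim1$;*

*(ii) $\mathbb E[s^2|x]\lesssim v(x)\,\mathbb E[\omega(r)|x]$ when $v(x)<\infty$, where $\omega(r)=r/(1+r)$;*

*(iii) $r(z,\Pi_Bt)\lesssim\min\{r(z,t),B\}+B^{-a}$.*

**Proof** If $v(x)=\infty$, then $r=V(yt)$ and the claims are immediate. Otherwise write $v=v(x)$ and $\Delta=t-f_\rho(x)$.

If $|\Delta|\le Av$ or $\xi\Delta\ge0$, then $s\le\xi\Delta$, so $r\ge R(yt,yf_\rho(x))$. In the remaining case, $s\le-Av|\xi|$ and $V(yf_\rho(x))\le Av|\xi|/2$, so $r\ge Av|\xi|/2$. Hence $r\ge0$.

For the more likely label, these two bounds and (3.2) give
$$r\gtrsim v^{-2-a}\min\{\Delta^2,v^2\}.$$
The right side is at most $1$, so the same bound holds for $\omega(r)$. Since $\mathbb E[s^2|x]\lesssim v^{-1-a}\min\{\Delta^2,v^2\}$, part (ii) follows.

Now regard $r$ as a function of the margin $n=yt$, and let $L_0=\sup|V'|\le L$. Then
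$$V'(n)\le\partial_nr\le V'(n)+L_0.$$
This gives $|r'|\le L$, and the bound on $r''$ is clear from the definition. It also shows that projection raises $r$ by at most
$$\max\Big\{\int_B^\infty|V'|,\ \int_{-\infty}^{-B}(V'+L_0)\Big\}\lesssim B^{-a},$$
by (2.4). Finally, $|f_\rho(x)|\le Av$, so
$$r(z,0)=R(0,yf_\rho(x))=\int_0^{yf_\rho(x)}nV''(n)\,dn\lesssim1.$$
Thus $r(z,\Pi_Bt)\lesssim B$ as well, which proves (iii). ∎

The approximation condition limits the mass on which the target can be large.

**Lemma 5** *For every $v\in\{1,2,4,\dots\}$, we have $\rho_{\mathcal X}\{v(x)=v\}\lesssim v^{2+a-b}$.*

**Proof** We may assume $v\ge2$, so that $|f_\rho|\ge v/2$ on this set. Choose $\mu$ with $c_\beta\mu^{\beta-1}=v^2/16$. The function attaining $\mathcal D(\mu)$ is bounded by $v/4$. By (3.2), its conditional excess risk on the set is $\gtrsim v^{-a}$. Its total excess risk is at most $c_\beta\mu^\beta\asymp v^{2-b}$. ∎

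**Proposition 1** *We have*
$$\mathbb E\big[P_mr_f+P\omega(r_f)+\lambda\|f\|_K^2\big]\lesssim\lambda^\beta\log^2m.$$

**Proof** Since $Ps_f=0$, inequalities (3.1) and (3.8) give
$$\mathbb EP_mr_f+c_0\lambda\mathbb E\|f\|_K^2\le C\lambda^\beta+\mathbb E(P-P_m)s_f. \tag{3.9}$$
We have $|s|\le2Av(x)|\xi|$, so the region $v(x)>\bar B$ contributes at most $C\bar B^{-a}=C\lambda^\beta$ to the last term.

There are $J\lesssim\log m$ remaining scales $v$. For each of them, apply Lemma 3 to $s\,\mathbf 1\{v(x)=v\}$ with
$$M=2ALv,\qquad w=C|\xi|\,\mathbf 1\{v(x)=v\},\qquad\mu=c_0\lambda/J.$$
Then $\Sigma_w\preceq Cv^{-1-a}\Sigma$, and Lemma 5 gives $\operatorname{tr}\Sigma_w\lesssim v^{1-b}$. By (3.4),
$$M\Lambda\Big(\frac{\Sigma_w}{\mu M}\Big)\lesssim J\min\{v(\lambda v^{2+a})^{-p},\ \lambda^{-1}v^{1-b}\}\le Jm\lambda^\beta.$$
The last inequality follows from (3.6), except in regime III with $v>U$. In that case it follows from (3.7) and (3.5).

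Put $X=\mathbb EP_mr_f+\frac12c_0\lambda\mathbb E\|f\|_K^2$. Summing over the scales and using Lemma 4(ii) in (3.9), we get
$$X\le C\alpha\,\mathbb EP\omega(r_f)+C\alpha^{-1}J^2\lambda^\beta. \tag{3.10}$$
Next apply Lemma 3 to $\omega(r)$, with $M=1$, $w=C$, $\mu=\lambda$ and parameter $1/2$. Since $\omega^2\le\omega\le r$ and $\lambda^{-p}\le m\lambda^\beta$, this yields $\mathbb EP\omega(r_f)\lesssim X+\lambda^\beta$. Choosing $\alpha$ in (3.10) to be a sufficiently small constant completes the proof. ∎

### 3.4 Bounding the total error

It remains to control large values of $r_f$ at test points.

**Proposition 2** *Let $B:\mathcal X\to[1,m^{C_0}]$ be measurable and independent of $\mathbf D$, with $C_0$ a constant. Take all expectations conditionally on $B$. For $v\in\{1,2,4,\dots\}$, put*
$$Q_v=v\,\mathbb EP\{B(x)>v,\ r_f\ge3v\}.$$
*Then*
$$\mathbb E\,\mathcal E(\Pi_Bf)-\mathcal E(f_\rho)\lesssim\lambda^\beta\log^2m+PB^{-a}+\sum_vQ_v, \tag{3.11}$$
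*where the sum has $O(\log m)$ nonzero terms. Each term satisfies*
$$Q_v\lesssim\lambda^\beta\log^2m+v(\lambda v)^{-p}/m. \tag{3.12}$$
*If $S$ does not depend on $\mathbf D$ and $k_S\le\lambda mv$ on $\{B>v\}$, then also*
$$Q_v\lesssim\lambda^\beta\log^3m+v\Lambda(S)/m. \tag{3.13}$$
*In particular, $Q_v\lesssim\lambda^\beta\log^3m$ whenever $v\ge1/(\lambda m)$.*

**Proof** The excess error equals $Pr_{\Pi_Bf}$. Inequality (3.11) follows from Lemma 4(iii), Proposition 1 and the elementary bound
$$\min\{r,B\}\le4\omega(r)+6\sum_{v<B}v\,\mathbf 1\{r\ge3v\}.$$

For (3.12), fix a smooth probability density $\varphi$ supported in $[-1,1]$, and put
$$h(z,t)=v\int\mathbf 1\{r(z,t+vn/L)\ge2v\}\,\varphi(n)\,dn.$$
Since $r$ is $L$-Lipschitz, we have $v\mathbf 1\{r\ge3v\}\le h\le\min\{v,r\}$. Moreover, $|h'|\lesssim1$ and $|h''|\lesssim1/v$. Lemma 3 with $M=v$, $w=C$, $\alpha=1/2$ and $\mu=\lambda$ gives
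$$Q_v\le\mathbb EPh_f\le2\mathbb EP_mr_f+\lambda\mathbb E\|f\|_K^2+Cv(\lambda v)^{-p}/m.$$
Now apply Proposition 1.

For (3.13), use Lemma 2 with
$$h=\mathbf 1\{B(x)>v,\ r\ge2v\},\qquad\alpha=\tfrac12,\qquad\sigma^2=\frac v{\ell\lambda m},\qquad\ell=C\log m.$$
On $\{B>v\}$, the Gaussian perturbation has variance at most $v^2/\ell$. It therefore changes $r$ by more than $v$ with probability at most $\delta=2e^{-\ell/(2L^2)}$. Hence
$$\mathbf 1\{B>v,\ r_f\ge3v\}-\delta\le\overline h\le r_f/v+\delta.$$
Since $h^2=h$, Lemma 2 gives
$$Q_v\le2\mathbb EP_mr_f+2\ell\lambda\mathbb E\|f\|_K^2+2v\Lambda(S)/m+3v\delta.$$
Only $v\le m^{C_0}$ matters, so a large enough constant in $\ell$ ensures $v\delta\le\lambda^\beta$. Proposition 1 now proves (3.13). For the last assertion, take $S=0$. ∎

### 3.5 Proof of Theorem 3(i) and (ii)

Let $B\in[\bar B,m^{C_0}]$ be constant. Use (3.12) for $v<1/(\lambda m)$ and the last assertion of Proposition 2 for the other scales. Summing the geometric series gives
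$$\mathbb E\,\mathcal E(\Pi_Bf)-\mathcal E(f_\rho)\lesssim\lambda^\beta\log^4m+\frac{\lambda^{-p}}m\min\Big\{B,\frac1{\lambda m}\Big\}^{1-p}.$$
Direct substitution of $\lambda=m^{-\gamma}$ shows that
$$\frac{\lambda^{-p}(\lambda m)^{p-1}}{m\lambda^\beta}=m^{(2-p)(\gamma/\gamma_1-1)},\qquad\frac{\lambda^{-p}\bar B^{1-p}}{m\lambda^\beta}=m^{\gamma/\gamma_2-1}. \tag{3.14}$$
For $\gamma=\gamma_c$, at least one of these ratios is at most $1$. Taking $B=\bar B$ proves (i).

For (ii), take $B=\max\{\bar B,C/\lambda\}$ with $C$ so large that $\Pi_Bf=f$, and use the first ratio. ∎

### 3.6 Proof of Theorem 4

Let $\gamma=\gamma_*$, and put
$$n_v=\lambda mv^{2+a},\qquad S_v=n_v^{-1}\sum_{i=1}^mK_{x_i'}\otimes K_{x_i'}.$$
The Woodbury identity gives $k_v=k_{S_v}$. We apply Proposition 2 conditionally on the auxiliary inputs and then average over them.

Call a scale $v$ *active* if $v<\min\{\bar B,1/(\lambda m)\}$. Inequality (3.6) holds at every active scale. This is clear in regimes I and II. In regime III, (3.5), (3.7) and (2.5) give
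$$\lambda mU=\lambda^{-\beta}U^{2-b}=(\lambda U^b)^{-\beta}\ge1,$$
so active scales are smaller than $U$.

By construction, $k_v\le\lambda mv$ on $\{B>v\}$. At an active scale, (3.4) and (3.6) give $v\,\mathbb E\Lambda(S_v)/m\lesssim\lambda^\beta$. At any other scale, either $\{B>v\}$ is empty or $v\ge1/(\lambda m)$. Proposition 2 therefore yields
$$\sum_v\mathbb EQ_v\lesssim\lambda^\beta\log^4m.$$

It remains to bound $\mathbb EPB^{-a}$. Since $k_v\le1$, the event $B(x)=v<\bar B$ requires that $v$ be active and that $k_v(x)>\lambda mv$. Let $x$ be an independent test input, and put $H=n_vS_v+K_x\otimes K_x$. The Sherman–Morrison formula gives
$$\frac{k_v(x)}{n_v+k_v(x)}=\langle K_x,(H+n_vI)^{-1}K_x\rangle_K.$$
By exchangeability of $x,x_1',\dots,x_m'$ and (3.4), the expectation of this quantity is
$$\frac1{m+1}\mathbb E\operatorname{tr}\big(H(H+n_vI)^{-1}\big)\lesssim\frac{(\lambda v^{2+a})^{-p}}m.$$
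When $k_v(x)>\lambda mv$, the quantity is at least $v^{-1-a}/2$. Markov's inequality and (3.6) give
$$v^{-a}\operatorname{Prob}\{k_v(x)>\lambda mv\}\lesssim v(\lambda v^{2+a})^{-p}/m\le\lambda^\beta.$$
Summing over the active scales and adding $\bar B^{-a}=\lambda^\beta$, we find $\mathbb EPB^{-a}\lesssim\lambda^\beta\log m$. The theorem follows from (3.11). ∎

## 4. Lower Bounds for the Generalization Error

All the lower bounds use one family of distributions. Let $e_*,e_0,e_1,\dots$ be orthonormal in $\ell^2$. Given $N\ge1$ and $0<\kappa\le1$, set
$$x^{(0)}=e_0/\sqrt2,\qquad x^{(j)}=(e_0+\sqrt\kappa\,e_j)/\sqrt2\quad(1\le j\le N).$$
Give $x^{(0)}$ mass $w_0$ and each of the other $x^{(j)}$ mass $w$, where $W=w_0+Nw\le1$. Put the remaining mass at $e_*$. Define the labels through (2.2), with
$$f_\rho(e_*)=u_0,\qquad f_\rho(x^{(0)})=u,\qquad f_\rho(x^{(j)})=u+d_j,$$
where $u\ge u_0$ and $|u+d_j|\ge u_0$.

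**Lemma 6** *This distribution belongs to $\mathcal P$ if, for some $\lambda\in(0,1]$,*

*(a) $\kappa w\le N^{-1/p}$;*

*(b) $u^2+\kappa^{-1}\sum_jd_j^2\lesssim\lambda^{\beta-1}$;*

*(c) $w\sum_j\Psi_{u+d_j}(u)\lesssim\lambda^\beta$;*

*(d) $W(V(t)-V(u))\lesssim t^{2-b}$ for $1\le t\le u$.*

*Here the implied constants may depend only on $V,t_1,\beta,p$.*

**Proof** Assumption 2 holds by construction. We have
$$\Sigma\preceq e_*\otimes e_*+e_0\otimes e_0+\kappa w\sum_{j=1}^Ne_j\otimes e_j,$$
so (a) gives $\mu_i\le(3/i)^{1/p}$.

We next check that $\mathcal D(\mu)\lesssim\mu^\beta$ for all $\mu>0$. The vector
$$u_0e_*+\sqrt2\,ue_0+\sqrt{2/\kappa}\sum_jd_je_j$$
represents $f_\rho$ exactly. Thus (b) settles the case $\mu\le\lambda$.

For $\lambda\le\mu\le1$, use $g_t=u_0e_*+\sqrt2\,te_0$ with $t=\min\{u,\mu^{-1/b}\}$. Its penalty is $\lesssim\mu^{1-2/b}=\mu^\beta$. By (c), the excess risk of $g_u$ is $\lesssim\lambda^\beta\le\mu^\beta$. If $t<u$, then (d) gives
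$$\mathcal E(g_t)-\mathcal E(g_u)\le W(V(t)-V(u))\lesssim t^{2-b}=\mu^\beta.$$
For $\mu>1$, use $\mathcal D(\mu)\le V(0)$. ∎

### 4.1 Proof of Theorem 2

We place a hypercube of targets at height about $U$, where negative labels have probability of order $U^{-1-a}$. Let $\lambda=m^{-\gamma_*}$, $U=\lambda^{-\nu}$ and $\varrho=\lambda U^{2+a}$. By (2.5), $\varrho\le1$. Choose
$$u=u_0U,\qquad N=\lfloor\varrho^{-p}\rfloor,\qquad W=\min\{1,U^{2+a-b}\},\qquad w_0=0,\qquad w=W/N,$$
$$\kappa=\varrho^{1-p}/W,\qquad\Delta^2=\varepsilon\lambda^\beta U^{2+a}/W,\qquad d\in\{0,\Delta\}^N,$$
where $\varepsilon\in(0,1]$ is a constant to be fixed.

In regimes I and II we have $W=1$, and in regime III identity (3.7) gives $\kappa=1$. So $\kappa\le1$ in all cases. By (2.5), $\lambda^\beta U^a\le1$ and $\lambda^\beta U^{b-2}=(\lambda U^b)^\beta\le1$. Hence $\lambda^\beta U^a\le W$, and so $\Delta\le U$.

We verify the conditions of Lemma 6.

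- Condition (a) holds because $\kappa W=\varrho^{1-p}\le N^{1-1/p}$.
- Condition (b) follows from $U^2\le\lambda^{-2/b}=\lambda^{\beta-1}$ and $N\Delta^2/\kappa\le\lambda^{\beta-1}$.
- Condition (c) follows from $\Psi_{u+\Delta}(u)\lesssim U^{-2-a}\Delta^2$, which holds by (2.4).
- Condition (d) follows from $W\lesssim t^{2+a-b}$ on $[1,u]$.

All $2^N$ distributions thus lie in $\mathcal P$. They have the same marginal.

By (2.2) and (2.4), $\pi(u)\asymp U^{-1-a}$ and $|\pi(u+\Delta)-\pi(u)|\lesssim U^{-2-a}\Delta$. Consider two vectors $d$ that differ in one coordinate. Bounding the Bernoulli divergence by the chi-squared divergence, we see that the sample laws have Kullback–Leibler divergence at most
$$mw\frac{(\pi(u+\Delta)-\pi(u))^2}{\pi(u)(1-\pi(u))}\lesssim\frac{mW\Delta^2}{NU^{3+a}}=\frac{\varepsilon m\lambda^\beta}{NU}\le2\varepsilon.$$
The last step uses the equality in (3.5). For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$.

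Every $t$ is at distance at least $\Delta/2$ from $u$ or from $u+\Delta$. Hence (3.2) gives
$$\Psi_u(t)+\Psi_{u+\Delta}(t)\gtrsim U^{-2-a}\Delta^2\qquad(t\in\mathbb R).$$
We conclude by Assouad's argument (Tsybakov, 2009). Average over $d$, and for each $j$ pair the vectors that differ only in coordinate $j$. The two sample laws in a pair have overlap at least $1/2$. The average expected excess error is therefore at least
$$\frac{Nw}4\inf_t\{\Psi_u(t)+\Psi_{u+\Delta}(t)\}\gtrsim WU^{-2-a}\Delta^2=\varepsilon\lambda^\beta.\qquad∎$$

### 4.2 Proof of Theorem 1(ii) and Theorem 3(iii)

A kernel expansion cannot distinguish an unobserved point $x^{(j)}$ from $x^{(0)}$. We give these points opposite targets. An unobserved point of mass $1/m$ also drives a lower bound of Schliserman and Koren (2023). Here we use as many such points as the capacity and approximation conditions allow.

**Proposition 3** *Let $V$ satisfy Assumption 1. Suppose that $\lambda\in(0,1]$, $U\ge1$ and $u=u_0U$ satisfy*
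$$\lambda mU\le1,\qquad m\lambda^\beta=\lambda^{-p}U^{1-p}, \tag{4.1}$$
$$\lambda^\beta|V'(t)|\lesssim u|V'(u)|\,t^{1-b}\qquad(1\le t\le u). \tag{4.2}$$
*Then there is $\rho\in\mathcal P$ such that, with probability at least $1/2$, every transformed kernel expansion has excess error $\gtrsim\lambda^\beta$.*

We first record a consequence of (4.1) alone:
$$\lambda^{\beta-1}=\frac{U^2(\lambda U)^{-p}}{\lambda mU}\ge U^2,\qquad\text{and hence}\qquad\lambda^\beta U^{b-2}\le1. \tag{4.3}$$

**Proof** Choose
$$N=\lfloor(\lambda U)^{-p}\rfloor,\qquad\kappa=\lambda mU,\qquad w=\frac1{4m},\qquad d_j=-2u,\qquad w_0=\frac{c\lambda^\beta}{u|V'(u)|}.$$
By (4.2) at $t=1$, a small constant $c$ ensures $w_0\le1/2$. By (4.1), $N\ge1$ and
$$\frac{\lambda^\beta}{8U}\le Nw\le\frac{\lambda^\beta}{4U}.$$
Thus $W\le1$. Since $|V'|\le L$, we also have $W\lesssim w_0$.

In Lemma 6, condition (a) holds because $\kappa w\le\lambda U\le N^{-1/p}$. Condition (b) follows from (4.3), and (c) from $\Psi_{-u}(u)\le2Lu$. Integrating (4.2) from $t$ to $u$ gives (d), since $b>2$. Hence $\rho\in\mathcal P$.

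The expected number of sample points in $\{x^{(1)},\dots,x^{(N)}\}$ is $N/4$. By Markov's inequality, with probability at least $1/2$, at least $N/2$ of these points are unobserved. If $x^{(j)}$ is unobserved, then $K(x_i,x^{(j)})=K(x_i,x^{(0)})$ for every sample input $x_i$. A transformed kernel expansion therefore takes one common value $t$ at $x^{(0)}$ and at all unobserved $x^{(j)}$. Its excess error is at least
$$w_0\Psi_u(t)+\tfrac12Nw\,\Psi_u(-t).$$
If $t\le u/2$, the first term is $\gtrsim w_0u|V'(u)|\asymp\lambda^\beta$ by (3.2). If $t>u/2$, then
$$2\Psi_u(-t)\ge R(-t,u)\ge t\big(|V'(0)|-|V'(u_0)|\big)\gtrsim U,$$
where the bracket is positive by (2.1). In this case the second term is $\gtrsim\lambda^\beta$. ∎

**Proof of Theorem 1(ii).** Take $\lambda=m^{-\gamma_1}$ and $U=1/(\lambda m)=m^{\gamma_1-1}$. Then (4.1) holds, and $\gamma_1>1$ by (2.3).

The function $F(t)=t^{b-1}|V'(t)|$ is unbounded on $[1,\infty)$, since otherwise $V(t)=O(t^{2-b})$. So there are arbitrarily large $u'$ with $F(u')=\max_{[1,u']}F$. For each such $u'$, take the largest $m$ for which $u=u_0m^{\gamma_1-1}\le u'$. When $u'$ is large, $u\ge u'/2$. As $|V'|$ is non-increasing,
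$$F(u)\ge2^{1-b}F(u')\ge2^{1-b}F(t)\qquad(1\le t\le u).$$
Together with (4.3), this gives (4.2). Apply Proposition 3. ∎

**Proof of Theorem 3(iii).** If $\gamma_c=\gamma_*$, apply Theorem 2. Otherwise $\gamma_c=\max\{\gamma_1,\gamma_2\}$ and $\gamma_1<\gamma_*\le1/(\beta+p)$. By (2.3), $\gamma_c>1$. Put
$$\lambda=m^{-\gamma_c},\qquad U=\min\{\lambda^{-\beta/a},\,1/(\lambda m)\}\ge1.$$
The smaller of the two ratios in (3.14) equals $1$, so (4.1) holds.

By (2.4), condition (4.2) amounts to $\lambda^\beta u^a\lesssim t^{2+a-b}$ on $[1,u]$. It suffices to check the endpoints. At $t=1$ it follows from the choice of $U$, and at $t=u$ from (4.3). Proposition 3 completes the proof. ∎

## 5. Conclusion and Discussion

For the losses considered here, the tail decides whether the admissibility condition of Hu and Lei (2022) can be dropped. A superpolynomial tail costs only a subpolynomial factor. A polynomial tail creates two separate obstacles. Rare labels in regions where the target is large make the problem harder for every estimator when $\zeta<2/(2+a)$. In addition, when $\gamma_1<\gamma_*$, a kernel expansion cannot be both confident where data are plentiful and cautious at unobserved points. Local projection removes the second obstacle and leaves only the first.

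The upper bounds hold in expectation and use a priori parameters, and we have not optimized their logarithmic factors. The lower bounds are worst-case statements for one fixed kernel, with distributions that depend on $m$. A particular kernel or marginal may allow faster rates. All results concern the excess generalization error for $V$, and the lower bounds do not imply lower bounds for the misclassification error.

## Appendix A. Technical lemmas and proofs

**Proof of Lemma 2.** Let $(e_i)$ be an orthonormal eigenbasis of $S$, with eigenvalues $s_i$. For a real sequence $g=(g_i)$, put $F_g(x)=\sum_ig_ie_i(x)$ where the series converges, and $F_g(x)=0$ elsewhere. Consider the product measures
$$\Gamma_0=\bigotimes_iN(0,\sigma^2),\qquad\Gamma_f=\bigotimes_iN\Big(\langle f,e_i\rangle_K,\frac{\sigma^2}{1+s_i}\Big).$$
For each $x$, the law of $F_g(x)$ under $\Gamma_f$ is $N(f(x),\sigma^2k_S(x))$. Moreover,
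$$2\,\mathrm{KL}(\Gamma_f\|\Gamma_0)=\frac{\|f\|_K^2}{\sigma^2}+\sum_i\Big[\log(1+s_i)-\frac{s_i}{1+s_i}\Big]\le\frac{\|f\|_K^2}{\sigma^2}+\Lambda(S).$$
Let $\Phi(g)=\alpha m[(P-P_m)h_{F_g}-\alpha Ph_{F_g}^2]$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb Ee^{\Phi(g)}\le1$ for every fixed $g$. By the Donsker–Varadhan inequality,
$$\int\Phi\,d\Gamma_f\le\mathrm{KL}(\Gamma_f\|\Gamma_0)+\log\int e^\Phi\,d\Gamma_0.$$
The last term has nonpositive expectation, by Jensen's inequality and Fubini's theorem. Take expectations and divide by $\alpha m$. ∎

**Proof of Lemma 3.** Apply Lemma 2 to $h/M$, with $S=\Sigma_w/(\mu M)$ and $\sigma^2=M/(\alpha\mu m)$. This gives
$$\mathbb E(P-P_m)\overline h\le\frac\alpha M\mathbb EP\overline{h^2}+\frac\mu2\mathbb E\|f\|_K^2+\frac{M\Lambda(S)}{2\alpha m}.$$
We have $|h''|\le w/M$ and $|(h^2)''|\le4w$. Taylor's formula therefore gives
$$|\overline h-h_f|\le\frac{\sigma^2wk_S}{2M},\qquad|\overline{h^2}-h_f^2|\le2\sigma^2wk_S.$$
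These bounds do not depend on $\mathbf D$, and
$$\sigma^2P[wk_S]=\sigma^2\mu M\operatorname{tr}\big(S(I+S)^{-1}\big)\le\frac{M^2\Lambda(S)}{\alpha m}.$$
Removing the Gaussian averages thus costs at most $(1+2\alpha)M\Lambda(S)/(\alpha m)$, which proves the lemma. ∎

The last lemma relates our assumptions to those of Hu and Lei. Its first part is a version of a known equivalence (Steinwart, 2009).

**Lemma 7** *(i) Let $\mathcal N_{\mathbf D}(\epsilon)$ be the covering number of the unit ball of $\mathcal H_K$ in the empirical $L^2$ metric. Assumption 4 is equivalent, up to constants, to $\mathbb E\log\mathcal N_{\mathbf D}(\epsilon)\lesssim\epsilon^{-2p}$ for all $m$ and $\epsilon>0$.*

*(ii) Let Assumptions 1 and 2 hold, and suppose $V(t)=O(1/t)$. For each $B\ge1$ there is a constant $c(B)$, independent of $\rho$, such that every $g:\mathcal X\to[-B,B]$ satisfies*
$$\mathbb E\big(V(yg(x))-V(yf_\rho(x))\big)^2\le c(B)\big(\mathcal E(g)-\mathcal E(f_\rho)\big).$$

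**Proof** (i) In the empirical metric, the unit ball is an ellipsoid with semi-axes $\hat\mu_i^{1/2}$, where $\hat\mu_i$ are the eigenvalues of $\hat\Sigma=P_m[K_x\otimes K_x]$. Discard the semi-axes shorter than $\epsilon/2$ and cover the remaining ellipsoid at radius $\epsilon/2$. A volume comparison gives $\log\mathcal N_{\mathbf D}(\epsilon)\le\Lambda(36\hat\Sigma/\epsilon^2)$, and (3.4) proves one direction.

Conversely, volume comparison gives $\#\{i:\hat\mu_i>4\epsilon^2\}\log2\le\log\mathcal N_{\mathbf D}(\epsilon)$. As $m\to\infty$, $\hat\mu_i\to\mu_i$ almost surely. Fatou's lemma then yields $\#\{i:\mu_i>4\epsilon^2\}\lesssim\epsilon^{-2p}$.

(ii) By convexity, $|V'(u)|\le2V(u/2)/u\lesssim u^{-2}$ for $u\ge1$. Where $u=|f_\rho(x)|\ge1$, identity (2.2) therefore gives
$$\mathbb E[V(yf_\rho)|x]\lesssim1/u,\qquad\mathbb E[V(yf_\rho)^2|x]\lesssim1.$$
Choose $B'\ge\max\{B,u_0\}$ so large that the first quantity is at most $V(B)/2$ when $u>B'$. At such points, the conditional excess risk of $g$ is at least $V(B)/2$, while its conditional second moment is bounded in terms of $B$. At points with $|f_\rho(x)|\le B'$, apply (3.3) at level $B'$. Integrating over $x$ finishes the proof. ∎

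## References

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

J. Fan and D. H. Xiang. Quantitative convergence analysis of kernel based large-margin unified machines. *Communications on Pure and Applied Analysis*, 19, 2020.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 2002.

T. Hu and Y. Lei. Early stopping for iterative regularization with general loss functions. *Journal of Machine Learning Research*, 23, 2022.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*, 2002.

J. Lin, L. Rosasco, and D. X. Zhou. Iterative regularization for learning with convex loss functions. *Journal of Machine Learning Research*, 17, 2016.

Y. Liu, H. H. Zhang, and Y. Wu. Hard or soft classification? Large-margin unified machines. *Journal of the American Statistical Association*, 106, 2011.

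J. S. Marron, M. J. Todd, and J. Ahn. Distance-weighted discrimination. *Journal of the American Statistical Association*, 102, 2007.

D. McAllester. Simplified PAC-Bayesian margin bounds. In *Conference on Learning Theory*, 2003.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23, 2022.

G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *Journal of Machine Learning Research*, 15, 2014.

M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. arXiv:2303.01135, 2023.

M. Schölpple, F. Liu, and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160, 2026.

M. W. Seeger, S. M. Kakade, and D. P. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54, 2008.

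I. Steinwart. Oracle inequalities for support vector machines that are based on random entropy numbers. *Journal of Complexity*, 25, 2009.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

B. Wang and H. Zou. Another look at distance-weighted discrimination. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

Y. Wei, F. Yang, and M. J. Wainwright. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. *IEEE Transactions on Information Theory*, 65, 2019.

Q. Wu, Y. Ying, and D. X. Zhou. Multi-kernel regularized classifiers. *Journal of Complexity*, 23, 2007.

D. H. Xiang. Logistic classification with varying Gaussians. *Computers & Mathematics with Applications*, 61, 2011.

Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 26, 2007.

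Z. Zhang, L. Shi, and D. X. Zhou. Classification with deep neural networks and logistic loss. *Journal of Machine Learning Research*, 25, 2024.
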